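\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\Regret}{Regret}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\hg}{\hat{g}}
\newcommand{\hbg}{\hat{\boldsymbol{g}}}
\newcommand{\oned}{\mathrm{1D}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}

\title{Parameter-Free Online Convex Optimization with Noise:\\A Short Proof from Second Moments}
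\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit unconstrained online convex optimization with noisy subgradients.
Jun and Orabona (COLT 2019) showed that a learner can adapt to the norm of the comparator, in expectation, even when the noise is unbounded, provided that it is sub-exponential.
Their algorithm, BANCO, averages over a bounded interval of betting fractions, and most of the analysis is spent on the Fenchel conjugate of the resulting truncated integral.
We give a shorter proof by removing the truncation.
If large bets are damped, an elementary inequality of Delyon makes every real betting fraction admissible.
The potential becomes an exact Gaussian integral, and the regret follows in a few lines.
The argument uses only the variance of the noise, and its bound is at most the original one for all values of the parameters, constants included.
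We also give a short proof of the original bound for BANCO itself.
\end{abstract}

\section{Introduction}

This paper concerns unconstrained Online Convex Optimization (OCO) with noisy feedback.
In round $t$, a learner plays a point $\bx_t$ of a Banach space and pays $\ell_t(\bx_t)$, where the convex loss $\ell_t$ is picked by an adversary.
It then sees only an unbiased estimate $\hbg_t$ of a negative subgradient $\bg_t\in-\partial\ell_t(\bx_t)$.
Performance against a fixed comparator $\bu$ is measured by
\[
\E\Regret_T(\bu)=\E\left[\sum_{t=1}^T \big(\ell_t(\bx_t)-\ell_t(\bu)\big)\right].
\]

Unbounded feedback is a serious obstacle for a learner that does not know $\|\bu\|$: if it is adversarial, the usual parameter-free rates are out of reach \citep{cutkosky17}.
\citet{jun19} showed that the obstacle disappears when the feedback is unbounded only because of sub-exponential noise.
Their algorithm, BANCO, has expected regret whose leading term is
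\[
O\left(\|\bu\|\sqrt{(G^2+\sigma^2)\,T\ln(1+\|\bu\|T)}\right),
\]
where $G$ bounds the true subgradients and $\sigma^2$ measures the noise.
We recall the precise statement in Section~\ref{sec:setting}.
Its proof and the later alternatives all truncate either the bets or the feedback, and then have to pay for doing so (Section~\ref{sec:earlier}).
This raises the question of whether any truncation is needed.

It is not.
We replace the betting fraction $\beta$ by $\beta e^{-\beta^2v/3}$, where $v$ bounds the second moment of the feedback.
The one-round betting inequality then holds for \emph{all} $\beta\in\R$, so we can integrate it against a Gaussian in closed form.
Section~\ref{sec:1d} contains the entire one-dimensional proof.
It uses no moment generating function, no estimate of an integral, and no Lambert function.
Section~\ref{sec:banach} passes to Banach spaces by the reduction of \citet{cutkosky18}, as \citet{jun19} do.

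In Section~\ref{sec:recover}, we check that our bound is never larger than theirs.
Since our bets differ from BANCO's, we also prove the original bound for the unmodified algorithm.
Section~\ref{sec:apps} describes a consequence for private learning, and Section~\ref{sec:conclusion} lists open questions.
Every result that we use is proved here.
Our subject is the regret upper bound; we do not revisit the lower bound or the law of the iterated logarithm in \citet{jun19}.

\section{Problem Definition and Preliminaries}
\label{sec:setting}

We fix the notation and the noise model, and then state the theorem to be proved.

\paragraph{Notations.}
Let $V$ be a real Banach space with dual $V^\star$, dual norm $\|\cdot\|_\star$, and pairing $\la\cdot,\cdot\ra$.
We assume that $V$ is $(2,\lambda)$-uniformly convex, that is, $\frac12\|\cdot\|^2$ is $\lambda$-strongly convex.
We write $\E_t$ for the expectation given everything that precedes the noise of round $t$, including $\bx_t$, $\ell_t$, and $\bg_t$.
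Finally, $\ln_+z=\ln\max\{z,1\}$.

\paragraph{Noise conditions.}
Throughout, $\|\bg_t\|_\star\le G$, and the noise $\bxi_t=\hbg_t-\bg_t$ satisfies $\E_t\bxi_t=0$ and $\E_t\|\bxi_t\|_\star^2\le\sigma^2$.
\citet{jun19} also require the conditional law of the noise to be sub-exponential in each direction:
\begin{equation}\label{eq:subexp}
\E_t\exp(\beta\la\bxi_t,\by\ra)\le\exp(\beta^2\sigma_\oned^2/2)\qquad\text{for all }\|\by\|\le1,\ |\beta|\le1/b .
\end{equation}
We will need only
\begin{equation}\label{eq:var}
\E_t\la\bxi_t,\by\ra^2\le\sigma_\oned^2\qquad\text{for all }\|\by\|\le1 .
\end{equation}
Condition \eqref{eq:subexp} implies \eqref{eq:var}.
Indeed, for $Z=\la\bxi_t,\by\ra$ it gives $1+\beta^2\E_tZ^2/2\le\E_t\cosh(\beta Z)\le\exp(\beta^2\sigma_\oned^2/2)$, and we let $\beta\to0$.

\paragraph{The guarantee of BANCO.}
Let $\tau>0$ be the initial wealth, and let $k_1=0.6838\ldots$ solve $1-k_1=\exp(-k_1-k_1^2)$.
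Set $S=T(G^2+\sigma_\oned^2/2)$ and, for $a>0$,
\begin{equation}\label{eq:Theta}
\Theta(u)=\max\left\{\sqrt{2S\ln\left(1+\frac{16ea^2S^2u^2}{\tau^2}\right)},\ \frac{8}{3a}\ln\frac{32|u|}{3ea\tau}\right\},\qquad\Theta(0)=0 .
\end{equation}
The following is the main result of \citet[Sections 4 and 5]{jun19}, written without $O(\cdot)$ notation.
They leave the constant of the last term unspecified.

\begin{theorem}[Jun and Orabona]\label{thm:main}
Assume \eqref{eq:subexp} and let $a=\min(k_1/G,1/b)$.
There is an algorithm, knowing neither $T$ nor $\bu$, such that for all $T\ge1$ and $\bu\in V$,
\[
\E\Regret_T(\bu)\le\tau+\|\bu\|\,\Theta(\|\bu\|)+3\|\bu\|\sqrt{\frac2\lambda\sum_{t=1}^T\big(\E\|\bg_t\|_\star^2+\sigma^2\big)} .
\]
For $V=\R$, the bound can be achieved without the last term.
\end{theorem}

\section{The Price of Truncation: Earlier Approaches}
\label{sec:earlier}

Before giving the proof, we locate the difficulty in the existing ones.
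In the coin betting view \citep{mcmahan14,orabona16}, a scalar prediction $w_t$ is a bet that earns $g_tw_t$.
One shows that the expected wealth dominates a potential, and converts this into a regret bound.
Following \citet{chernov10} and \citet{koolen15}, BANCO builds its potential by averaging over betting fractions $\beta$.
Each fraction obeys
\begin{equation}\label{eq:old}
\E_t\exp\big(\beta\hg_t-\beta^2(G^2+\sigma_\oned^2/2)\big)\le1+\beta g_t\qquad\text{for }|\beta|\le\min(k_1/G,1/b).
\end{equation}
Some restriction on $\beta$ is unavoidable here, even without noise, because $1+\beta g_t$ can be negative.
The potential is therefore an incomplete Gaussian integral.
To bound its Fenchel conjugate, \citet[Theorem 4]{jun19} distinguish three positions of the maximizer, estimate the integral on two different windows, and solve two auxiliary maximization problems, one of them with the Lambert function.

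The later approaches that we know of do not yield Theorem~\ref{thm:main} as stated.
\citet{hoeven19} adapts to an unknown noise distribution, but requires it to be symmetric.
\citet{zhang22} obtain high-probability bounds under heavy tails, and they also outline a short route to expected regret: clip the feedback, cancel the bias with a regularizer, and run a second-order parameter-free algorithm.
That route relies on the analysis of the latter algorithm, sets the clipping level using $T$, and recovers the rate up to logarithmic factors.
\citet{liu25} and \citet{liautaud26} treat unbounded noise on bounded domains.

\section{One-dimensional Betting without Truncation}
\label{sec:1d}

In this section $V=\R$, and we assume only that $\E_t\hg_t=g_t$ and $\E_t\hg_t^2\le v$ for a known $v>0$.
The next lemma takes the place of \eqref{eq:old}.

\begin{lemma}\label{lem:step}
If $\E\hg=g$ and $\E\hg^2\le v$, then for every $\beta\in\R$,
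\[
\E\exp\left(\beta\hg-\frac{\beta^2(\hg^2+2v)}{6}\right)\le1+\beta e^{-\beta^2v/3}\,g .
\]
\end{lemma}
\begin{proof}
The polynomial $1+z+z^2/3$ is positive on $\R$.
The function $\ln(1+z+z^2/3)-z+z^2/6$ vanishes at $0$, and its derivative $z^3/(9+9z+3z^2)$ has the sign of $z$.
Hence
\begin{equation}\label{eq:delyon}
e^{z-z^2/6}\le1+z+z^2/3\qquad\text{for all }z\in\R .
\end{equation}
Taking $z=\beta\hg$ gives $\E e^{\beta\hg-\beta^2\hg^2/6}\le1+\beta^2v/3+\beta g\le e^{\beta^2v/3}+\beta g$.
Divide by $e^{\beta^2v/3}$.
\end{proof}

Inequality \eqref{eq:delyon} and the case $g=0$ of the lemma are due to \citet[Proposition 12]{delyon09}; see also \citet[Lemma 3(f)]{howard20} and \citet[Lemma 5]{wang23}.
Our observation is that, when $g\ne0$, the extra term is the payoff of a damped bet, which the learner is free to place.

Fix any $a>0$, and average over $\beta\sim\mathcal N(0,a^2)$.
To do so, define for $x\in\R$ and $q>0$
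\begin{equation}\label{eq:F}
F(x,q)=\frac{\tau}{a\sqrt{2\pi}}\int_\R e^{\beta x-\beta^2q/2}\diff\beta=\frac{\tau}{a\sqrt q}\,e^{x^2/(2q)} .
\end{equation}
The integral shows that $F$ is jointly convex and is decreasing in $q$.
This is the classical normal mixture \citep{robbins70,delapena04}, and potentials of this shape were used for bounded subgradients by \citet{mcmahan14}.
Algorithm~\ref{alg:1d} plays the corresponding average of the damped bets, $w_t=\partial_xF(X_{t-1},Q_{t-1}+2v/3)$.

\begin{algorithm}[t]
\begin{algorithmic}
\STATE \textbf{Require:} second moment bound $v$, initial wealth $\tau$, scale $a>0$.
\STATE Set $X_0=0$ and $Q_0=a^{-2}$.
\FOR{$t=1,2,\dots$}
\STATE Set $P_t=Q_{t-1}+2v/3$ and play $w_t=\dfrac{\tau X_{t-1}}{aP_t^{3/2}}\exp\left(\dfrac{X_{t-1}^2}{2P_t}\right)$.
\STATE Observe $\hg_t$, and set $X_t=X_{t-1}+\hg_t$ and $Q_t=P_t+\hg_t^2/3$.
\ENDFOR
\end{algorithmic}
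\caption{Damped betting}
\label{alg:1d}
\end{algorithm}

\begin{theorem}\label{thm:1d}
Let $N=a^{-2}+vT$. For every $u\in\R$, Algorithm~\ref{alg:1d} satisfies
\[
\E\sum_{t=1}^Tg_t(u-w_t)\le\tau+|u|\,\theta(u),\qquad\text{where}\quad\theta(u)=\sqrt{2N\ln_+\frac{aN|u|}{\sqrt e\,\tau}} .
\]
\end{theorem}
\begin{proof}
By Cauchy--Schwarz, $X_t^2\le3tQ_t$.
As $Q_t\ge a^{-2}$, both $F(X_t,Q_t)$ and $w_t$ are bounded for each $t$, so all expectations below are finite.

Apply Lemma~\ref{lem:step} to $\hg_t$ under $\E_t$, multiply by $\frac{\tau}{a\sqrt{2\pi}}e^{\beta X_{t-1}-\beta^2Q_{t-1}/2}$, and integrate over $\beta\in\R$.
By Tonelli's theorem,
\[
\E_tF(X_t,Q_t)\le F(X_{t-1},Q_{t-1})+g_t\,\partial_xF(X_{t-1},P_t)=F(X_{t-1},Q_{t-1})+g_tw_t .
\]
Let $m=\E X_T=\E\sum_tg_t$, and note that $F(X_0,Q_0)=\tau$ and $\E Q_T\le N$.
Summing over $t$ and using Jensen's inequality, we get
\begin{equation}\label{eq:wealth}
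\tau+\E\sum_{t=1}^Tg_tw_t\ge\E F(X_T,Q_T)\ge F(m,N).
\end{equation}

It remains to show that $um-F(m,N)\le|u|\theta$, where $\theta=\theta(u)$.
Since $F>0$, we may assume that $|m|=\theta+\Delta$ with $\Delta>0$.
Then $m^2\ge\theta^2+\Delta^2$, and the inequality $e^z\ge ez$ at $z=\Delta^2/N$ gives
\[
F(m,N)\ge\frac{\tau}{a\sqrt N}\cdot e^{\theta^2/(2N)}\cdot e^{\Delta^2/(2N)}
\ge\frac{\tau}{a\sqrt N}\cdot\frac{aN|u|}{\sqrt e\,\tau}\cdot\frac{\sqrt e\,\Delta}{\sqrt N}
=|u|\Delta\ge um-|u|\theta .\qedhere
\]
\end{proof}

By convexity of the losses, the same bound holds for $\E\Regret_T(u)$.
For example, the choice $a=1/\sqrt v$ gives
\[
\E\Regret_T(u)\le\tau+|u|\sqrt{2v(T+1)\ln_+\frac{\sqrt v\,(T+1)|u|}{\tau}},
\]
in which the tail parameter $b$ does not appear.

\section{Extension to Banach Spaces}
\label{sec:banach}

We now follow \citet{cutkosky18} and learn the length and the direction of $\bu$ separately.
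The direction is handled by online mirror descent on the unit ball.
Its guarantee is standard, and we include the proof in Appendix~\ref{app:omd}.

\begin{lemma}\label{lem:omd}
There is a rule that chooses $\by_t$ in the unit ball of $V$ as a function of $\hbg_1,\dots,\hbg_{t-1}$, such that for every feedback sequence and every $\|\by\|\le1$,
\[
\sum_{t=1}^T\la\hbg_t,\by-\by_t\ra\le3\sqrt{\frac1\lambda\sum_{t=1}^T\|\hbg_t\|_\star^2} .
\]
\end{lemma}

\begin{algorithm}[t]
\begin{algorithmic}
\STATE \textbf{Require:} a one-dimensional learner $\mathcal A$.
\FOR{$t=1,2,\dots$}
\STATE Take $w_t$ from $\mathcal A$ and $\by_t$ from Lemma~\ref{lem:omd}, and play $\bx_t=w_t\by_t$.
\STATE Observe $\hbg_t$ and pass $s_t=\la\hbg_t,\by_t\ra$ to $\mathcal A$.
\ENDFOR
\end{algorithmic}
\caption{Length and direction \citep{cutkosky18}}
\label{alg:banach}
\end{algorithm}

\begin{theorem}\label{thm:banach}
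Assume \eqref{eq:var}, and let $\mathcal A$ be Algorithm~\ref{alg:1d} with $v=G^2+\sigma_\oned^2$ and any $a>0$.
For all $T\ge1$ and $\bu\in V$, Algorithm~\ref{alg:banach} satisfies
\[
\E\Regret_T(\bu)\le\tau+\|\bu\|\,\theta(\|\bu\|)+3\|\bu\|\sqrt{\frac2\lambda\sum_{t=1}^T\big(\E\|\bg_t\|_\star^2+\sigma^2\big)} .
\]
\end{theorem}
\begin{proof}
Write $\bu=\|\bu\|\by$ with $\|\by\|\le1$. By convexity,
\[
\Regret_T(\bu)\le\sum_{t=1}^T\la\bg_t,\bu-w_t\by_t\ra
=\sum_{t=1}^T\la\bg_t,\by_t\ra(\|\bu\|-w_t)+\|\bu\|\sum_{t=1}^T\la\bg_t,\by-\by_t\ra .
\]
We have $\E_ts_t=\la\bg_t,\by_t\ra$ and $\E_ts_t^2\le v$, so Theorem~\ref{thm:1d} bounds the expectation of the first sum on the right.
In the second sum, replacing $\bg_t$ by $\hbg_t$ does not change the expectation.
We conclude by Lemma~\ref{lem:omd}, concavity of the square root, and $\E\|\hbg_t\|_\star^2\le2\E\|\bg_t\|_\star^2+2\sigma^2$.
\end{proof}

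\section{Recovering the Original Guarantee}
\label{sec:recover}

The regret analysis is now complete.
To obtain Theorem~\ref{thm:main} with its exact constants, we only have to compare two explicit formulas.

\begin{lemma}\label{lem:compare}
If $v=G^2+\sigma_\oned^2$, then $\theta(u)\le\Theta(u)$ for all $u\in\R$ and $a>0$.
\end{lemma}
\begin{proof}
Assume $\theta(u)>0$.
Let $n=a^2N$, $r=|u|/(a\tau)$, and $L=\ln(nr/\sqrt e)>0$.
Then $a^2\theta^2=2nL$ and $n-1=a^2vT\le2a^2S$.

If $n\ge L+2$, then $4a^2S\ge2(n-1)\ge n$, and the first entry of \eqref{eq:Theta} gives
\[
a^2\Theta^2\ge(n-1)\ln(en^2r^2)=2(n-1)(L+1)\ge2nL .
\]
If $n<L+2$, then $\ln(n/4)\le n/4-1\le L/4-1/2$, and the second entry gives
\[
a\Theta\ge\tfrac83\left(L+\ln\tfrac83-\tfrac12-\ln\tfrac n4\right)\ge2L+\tfrac83\ln\tfrac83\ge2L+2\ge\sqrt{2nL} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition \eqref{eq:subexp} implies \eqref{eq:var}.
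Apply Theorem~\ref{thm:banach}, or Theorem~\ref{thm:1d} if $V=\R$, with $v=G^2+\sigma_\oned^2$ and $a=\min(k_1/G,1/b)$, and then use Lemma~\ref{lem:compare}.
\end{proof}

One may also want the guarantee for the particular algorithm of \citet{jun19}.
With the uniform prior, $a=\min(k_1/G,1/b)$, and $X_t=\sum_{i\le t}\hg_i$, BANCO plays
\begin{equation}\label{eq:banco}
w_t=H_{t-1}'(X_{t-1}),\qquad\text{where}\quad H_t(x)=\frac{\tau}{2a}\int_{-a}^ae^{\beta x-\beta^2t(G^2+\sigma_\oned^2/2)}\diff\beta .
\end{equation}

\begin{theorem}\label{thm:banco}
Assume \eqref{eq:subexp}.
The bounds of Theorem~\ref{thm:main} are attained by BANCO when $V=\R$, and by Algorithm~\ref{alg:banach} with BANCO as $\mathcal A$ in general.
\end{theorem}

The proof, in Appendix~\ref{app:banco}, keeps their wealth inequality.
It replaces their conjugate computation by the last step of the proof of Theorem~\ref{thm:1d}: write $|m|=\Theta+\Delta$ and use $e^z\ge ez$.
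This leaves one integral to be bounded at one known point, and no maximization problem to solve.

\section{Application to Locally Private SGD}
\label{sec:apps}

\citet{jun19} apply their theorem to subgradients in Euclidean $\R^d$, with $G=1$, that are privatized by noise of density proportional to $\exp(-\epsilon\|\bxi\|_2/2)$.
They verify \eqref{eq:subexp} through an estimate on Bessel functions.
Condition \eqref{eq:var} is much easier to check.
The norm $\|\bxi\|_2$ is Gamma distributed with shape $d$ and rate $\epsilon/2$, so we can take $\sigma^2=4d(d+1)/\epsilon^2$.
By rotational symmetry, \eqref{eq:var} holds with $\sigma_\oned^2=\sigma^2/d$.

Suppose that the losses are i.i.d.\ with mean $f$, and let $\bar\bx_T$ be the average iterate.
By convexity, $\E f(\bar\bx_T)-f(\bu)\le\E\Regret_T(\bu)/T$.
With $v=1+4(d+1)/\epsilon^2$ and $a=1/\sqrt v$, Theorem~\ref{thm:banach} therefore gives
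\[
\E f(\bar\bx_T)-f(\bu)\le\frac\tau T+O\left(\frac{\|\bu\|_2}{\sqrt T}\left(1+\frac d\epsilon+\sqrt{v\ln_+\frac{\sqrt v\,T\|\bu\|_2}{\tau}}\right)\right).
\]
For $\epsilon\le1$, the logarithmic factor now multiplies $\sqrt d/\epsilon$, where their corollary has $d/\epsilon$.

\section{Conclusion and Future Work}
\label{sec:conclusion}

We have derived the regret bound of \citet{jun19} from one scalar inequality, one Gaussian integral, and Jensen's inequality, followed by the usual reduction to one dimension.
Damping the bets removes the restriction on the betting fraction, and with it the laborious part of the original proof.
The resulting algorithm needs only a bound on the variance of the noise.

Two questions remain for this method.
First, Algorithm~\ref{alg:1d} must know $v$, and we do not know how far this can be relaxed for asymmetric noise.
Second, our bounds hold in expectation.
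It would be interesting to find an equally short proof of high-probability bounds such as those of \citet{zhang22}.

\appendix
\section*{Appendices}

\section{Proof of Lemma~\ref{lem:omd}}
\label{app:omd}

This is the textbook analysis of mirror descent with adaptive step sizes \citep[see, e.g.,][]{orabona19}, written in dual variables.
For $\bphi\in V^\star$, let $J(\bphi)$ maximize $\la\bphi,\bx\ra-\frac12\|\bx\|^2$ over $\bx\in V$.
The maximizer exists and is unique by strong concavity and completeness.
The maximum equals $\frac12\|\bphi\|_\star^2$, and $\|J(\bphi)\|=\|\bphi\|_\star$.
Strong concavity also gives
\[
\la\bphi,\bx\ra-\tfrac12\|\bx\|^2\le\tfrac12\|\bphi\|_\star^2-\tfrac\lambda2\|\bx-J(\bphi)\|^2 .
\]
Adding $\la\bh,\bx\ra$ to both sides and maximizing over $\bx$, we obtain
\begin{equation}\label{eq:smooth}
\tfrac12\|\bphi+\bh\|_\star^2\le\tfrac12\|\bphi\|_\star^2+\la\bh,J(\bphi)\ra+\tfrac1{2\lambda}\|\bh\|_\star^2 .
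\end{equation}

Let $A_t=\sum_{i\le t}\|\hbg_i\|_\star^2$ and $\eta_t=\sqrt{\lambda/A_t}$.
Initial rounds with $A_t=0$ contribute no regret, and we make no update in them.
Starting from $\bphi_1=0$, the rule is
\[
\by_t=J(\bphi_t),\qquad\bphi_{t+1}=\frac{\bphi_t+\eta_t\hbg_t}{\max\{1,\|\bphi_t+\eta_t\hbg_t\|_\star\}} .
\]
This is projected mirror descent with regularizer $\frac12\|\cdot\|^2$ and the step sizes used by \citet{jun19}.

Fix $\|\by\|\le1$ and let $D(\bphi)=\frac12\|\bphi\|_\star^2-\la\bphi,\by\ra+\frac12$.
On the dual unit ball, $0\le D\le2$.
Outside that ball, $D$ increases along rays from the origin.
Hence, by \eqref{eq:smooth},
\[
D(\bphi_{t+1})\le D(\bphi_t+\eta_t\hbg_t)\le D(\bphi_t)-\eta_t\la\hbg_t,\by-\by_t\ra+\frac{\eta_t^2}{2\lambda}\|\hbg_t\|_\star^2 .
\]
Divide by $\eta_t$ and sum over $t$.
Since $1/\eta_t$ is nondecreasing and $\|\hbg_t\|_\star^2/\sqrt{A_t}\le2(\sqrt{A_t}-\sqrt{A_{t-1}})$,
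\[
\sum_t\la\hbg_t,\by-\by_t\ra\le\frac2{\eta_T}+\frac1{2\sqrt\lambda}\sum_t\frac{\|\hbg_t\|_\star^2}{\sqrt{A_t}}\le3\sqrt{\frac{A_T}\lambda} ,
\]
as claimed. \qed

\section{Proof of Theorem~\ref{thm:banco}}
\label{app:banco}

It suffices to prove $\E\sum_tg_t(u-w_t)\le\tau+|u|\Theta(u)$ in one dimension.
The proof of Theorem~\ref{thm:banach} then gives the general case, because $s_t$ has conditional mean at most $G$ in absolute value and its noise satisfies \eqref{eq:subexp}.

We begin with the wealth inequality of \citet{jun19}.
The function $\ln(1+z)-z+z^2$ vanishes at $-k_1$ and at $0$, and has derivative $z(1+2z)/(1+z)$.
It is therefore nonnegative on $[-k_1,\infty)$.
For $|\beta|\le a$, condition \eqref{eq:subexp} bounds the left side of \eqref{eq:old} by $e^{\beta g_t-\beta^2g_t^2}\le1+\beta g_t$, which proves \eqref{eq:old}.
Integrating over $\beta$ as in Theorem~\ref{thm:1d} gives $\E_tH_t(X_t)\le H_{t-1}(X_{t-1})+g_tw_t$.
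All these terms are integrable by induction, since $|g_tw_t|\le aG\,H_{t-1}(X_{t-1})$.
With $m=\E X_T$, summation and Jensen's inequality give
\[
\E\sum_{t=1}^Tg_t(u-w_t)\le\tau+um-H_T(m).
\]

Let $\Theta=\Theta(u)$.
As before, we may assume $|m|=\Theta+\Delta$ with $\Delta>0$, and we must show that $H_T(m)\ge|u|\Delta$.
Set $p=a\Theta\ge0$, $s=a^2S$, and $r=|u|/(a\tau)$.
The function $H_T$ is even.
Dropping the negative $\beta$, using $e^{\beta\Delta}\ge e\beta\Delta$, and substituting $\beta=az$, we get
\[
H_T(m)\ge\frac{ea\tau}{2}\,\Delta\,I,\qquad\text{where}\quad I=\int_0^1z\,e^{pz-sz^2}\diff z .
\]
So it is enough to show that $I\ge2r/e$.
The two entries of \eqref{eq:Theta} give
\[
e^{p^2/(4s)}\ge4\sqrt e\,sr\qquad\text{and}\qquad e^{3p/8}\ge\frac{32r}{3e} .
\]

\noindent\textbf{Case 1}: $s\le7(p+3)/12$.
Jensen's inequality for the density $2z$ on $[0,1]$ yields
\[
I\ge\tfrac12e^{2p/3-s/2}\ge\tfrac12e^{3p/8-7/8}\ge\tfrac{16}3e^{-7/8}\,\frac re\ge\frac{2r}e .
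\]

\noindent\textbf{Case 2}: $s>7(p+3)/12$.
The point $\mu=p/(2s)\ge0$ satisfies $1-\mu>\frac17+\frac3{2s}$, so $s(1-\mu)^2>6/7>\ln2$ by the AM--GM inequality.
Completing the square,
\[
I\ge e^{p^2/(4s)}\int_\mu^1(z-\mu)e^{-s(z-\mu)^2}\diff z=e^{p^2/(4s)}\,\frac{1-e^{-s(1-\mu)^2}}{2s}\ge\sqrt e\,r\ge\frac{2r}e .
\]
This completes the proof. \qed

\end{document}
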